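# Emergence of the Latent Tree in Dense Hopfield Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense Hopfield network that stores the leaves of a hierarchy develops energy minima at ancestors it has never seen. It can develop far more minima that correspond to no ancestor, so local stability does not show that the hierarchy has been learned. We determine the whole landscape for polynomial activations of large degree $n$. Uniformly over all states, the network behaves as if every ancestor had been stored with an explicit weight. At any fixed positive temperature, measured on the scale of the $n$th root of the energy, its only metastable states are nodes of the tree, their negatives, and a blank state. One of them is reached in polynomial time from every initial condition. For branching $K$ and parent–child correlation $q$, the line $Kq^n=1$ separates memorization from over-generalization. On this line every node has a macroscopic basin, polynomially many examples suffice, and spontaneous transitions between memories follow the edges of the tree.

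---

***Introduction —*** Associative memories contain states that were never stored. These were long regarded as errors, but they are now studied as a possible source of generalization in generative models [1]. Cowsik and Sriram [2] proposed a solvable setting for this idea. Patterns are generated by noisy copying down a tree, and only the leaves are stored in a dense Hopfield network [3] of $N$ neurons. They showed that, with $N^{\Theta(\log N)}$ examples, a given ancestor in a tree of logarithmic depth is a local minimum with high probability.

That calculation probes the landscape at states known in advance. It leaves three questions open. 1) What else does the network remember? 2) Which cues lead to which ancestor? 3) Does the network represent the relations between ancestors?

We answer all three for large degree. Under thermal noise the spurious minima cease to be traps, and the remaining memories are nodes of the tree. Retrieval is weighted nearest-neighbor decoding over all nodes, seen or unseen. When the degree is matched to the data, the slow dynamics is a walk on the tree.

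Several lines of earlier work are relevant. Hierarchical patterns in quadratic networks go back to [4]. Recovery of one level of archetypes has been studied by replica and signal-to-noise methods [5, 6]. Ref. [7] gives bifurcation criteria for softmax networks with hierarchical correlations, and Ref. [8] proves sufficient conditions for retrieval in a layered model. For independent patterns, Gayrard [9] constructs many spurious mixtures, and the idea that noise destabilizes mixtures is due to Amit, Gutfreund and Sompolinsky [10]. Metastability at low storage is treated in [11, 12]. To our knowledge, no earlier work identifies all the metastable states of a dense network with hierarchical data.

***Model Description —*** Each node $v$ of a rooted tree carries a pattern $g^v\in\{\pm1\}^N$. The root is uniform. Every other node copies its parent with independent bit flips, giving correlation $q_v$. Let $q_{uv}$ be the product of these correlations along the path from $u$ to $v$. Only the $M$ leaves enter the energy,

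$$E(\sigma)=-\sum_{\mu\ \mathrm{leaf}}|g^\mu\cdot\sigma|^n .\tag{1}$$

For even $n$ this is the energy of [2]. We also allow real $n$, irregular trees and unequal correlations. The *weight* of a node is

$$a_v=\frac1Z\Big(\sum_{\mu\ \text{leaf below}\ v}q_{v\mu}^n\Big)^{1/n},\tag{2}$$

where $Z\ge1$ makes the largest weight equal to one. A leaf has weight $1/Z$.

Since $|E|$ varies by factors exponential in $n$, adding noise requires a choice of scale. We take the $n$th root, just as the logarithm is taken for exponential activations [13]:

$$V(\sigma)=\Big(\theta^n+\frac{|E(\sigma)|}{(ZN)^n}\Big)^{1/n},\qquad \pi(\sigma)\propto e^{\beta NV(\sigma)}.\tag{3}$$

Each neuron is resampled from its conditional law under $\pi$ at rate one. The floor $\theta>0$ may be any small constant. It creates a blank state, which receives cues that resemble no memory. Because $V$ is a decreasing function of $E$, the local minima and the zero-temperature dynamics ($\beta=\infty$) are those of (1).

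We assume that $n$ is large, that no child dominates its parent's weight, and that $M^{2/n}$ is somewhat smaller than $N$. The precise conditions are in Definition 1. They include the scaling of [2], as well as constant $n$ and constant branching.

***Emergent Memories and Metastable States —*** Our first result (Theorem 2) holds simultaneously for all $2^N$ states:

$$V(\sigma)=\max\Big\{\theta,\ \max_v\ a_v\frac{|g^v\cdot\sigma|}{N}\Big\}+O(1/n).\tag{4}$$

The left side is built from the leaves alone, while the maximum on the right runs over the whole tree.

The small error in (4) hides many local minima. There can be more than $M^3/7$ of them far from every node, although there are at most $2M$ nodes (Proposition 13). Noise separates the two kinds. Call $v$ *stable* if

$$a_v\tanh(\beta a_v)>\theta\qquad\text{and}\qquad a_v>q_{uv}a_u\ \text{ for all }u\ne v.\tag{5}$$

Our main result (Theorem 7) applies at any fixed $0<\beta<\infty$, away from equality in (5). If there are $k$ stable nodes, the relaxation rates $0=\lambda_1\le\lambda_2\le\cdots$ of the dynamics satisfy

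$$\lambda_{2k+1}\le e^{-cN},\qquad \lambda_{2k+2}\ge1-o(1).\tag{6}$$

There are thus exactly $2k+1$ metastable states: noisy copies of $\pm g^v$ for stable $v$, and the blank state. From any initial state, one of them is reached in time $O(N)$. If a stable node wins the maximum in (4) by a fixed margin, it is retrieved in time $O(1)$, also at zero temperature (Theorem 10).

For a regular tree of depth $h$, with $K$ children per node and correlation $q=1-2p$, criterion (5) gives a phase diagram. Suppose $\theta<\tanh\beta$. Let $a_*\tanh(\beta a_*)=\theta$, and put $\xi=n\log(1/a_*)/|\log(Kq^n)|$.

| Regime | Stable nodes |
|---|---|
| $K<q^{-n}$ | those fewer than $\xi$ levels above the leaves |
| $K=q^{-n}$ | all nodes |
| $q^{-n}<K<q^{-2n}$ | those fewer than $\xi$ levels below the root |
| $K>q^{-2n}$ | the root only |

The loss of levels is not an artifact of the floor. Even for zero-temperature descent on (1), a node of small weight has a small basin (Section S2.D).

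On the critical line $Kq^n=1$ all weights equal one. A fresh example from an unseen branch is then mapped to the node where that branch joins the tree, provided their correlation exceeds $\theta$. We may keep $K$ and $n$ constant and take $h=c\log N/\log(1/q)$ for any $c<1/2$, twice the range of [2]. Every ancestor is then retrieved, up to a small fraction of its bits, from $M\le N^{n/2}$ examples.

The edges are learned too. On the critical line, with $\theta$ small, the network stays at a memory for a time

$$(\cosh\beta)^{pN(1+o(1))},\tag{7}$$

and the next memory it visits is, with high probability, its parent or one of its children (Theorem 12).

***Discussion —*** A single layer that sees only unlabeled leaves can represent both the nodes and the edges of a hierarchy. It does so at all levels when $n=\log K/\log(1/q)$, the similarity dimension of a set made of $K$ copies of itself scaled by $q$.

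The results have limits. The required degree is a large constant that we have not optimized. Retrieval is up to a small fraction of errors, whereas [2] asks for exact stability. The positive-temperature statements concern the normalization (3). We also do not determine the probabilities with which the different neighbors are chosen.

---

# Supplemental Material

## S1. The Emergent Energy

Write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The symbol $\circ$ denotes the entrywise product.

**Definition 1** (Model). Fix $q,\kappa,\theta\in(0,1)$. Let $T$ be a finite tree with root $o$ and leaf set $L$, where $M=|L|\ge2$. Let $\bar v$ be the parent of $v$. The pattern $g^o$ is uniform, and $g^v=g^{\bar v}\circ e^v$, where the signs $e^v_i$ are independent with mean $q_v\in(0,q]$. Define $a_v$ and $V$ by (2) and (3). We assume

$$\kappa_v:=\frac{q_va_v}{a_{\bar v}}\le\kappa\quad(v\ne o),\qquad N\ge n^{25}M^{2/n}\log M.\tag{S1}$$

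For a regular tree, $\kappa_v=K^{-1/n}$. In general $\sum_{v:\bar v=u}\kappa_v^n=1$, so every internal node has at least $\kappa^{-n}$ children. For large $n$ this gives $|T|\le2M$, $N\ge n^{25}$ and $\log|T|=o(N)$.

*Conventions.* All results are for $n\ge n_0$. The positive constants $n_0,C,c$ depend only on parameters declared fixed. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $T$, $N$ and the state. In particular, $n$ may stay fixed as $N\to\infty$. All results hold on the event of Lemma 3 below, which has probability at least $1-1/N$.

A *label* $\alpha$ is a signed node $\pm v$ or the blank symbol $\varnothing$. Its vector and its *score* are

$$w_{\pm v}=\pm a_vg^v,\quad \ell_{\pm v}(x)=\langle w_{\pm v},x\rangle,\qquad w_\varnothing=0,\quad\ell_\varnothing(x)=\theta .$$

We abbreviate $\ell_v=\ell_{+v}$ and set $U=\max_\alpha\ell_\alpha$. We use two seminorms,

$$|x|_*=\max_{v\in T}|\ell_v(x)|\le\|x\|,\qquad [x]=\Big(\sum_{\mu\in L}|\ell_\mu(x)|^n\Big)^{1/n}.$$

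Then $V(x)=(\theta^n+[x]^n)^{1/n}$ extends (3) to $\mathbb R^N$. The *lead* of a label is $\Gamma_\alpha=\ell_\alpha-\max_{\alpha'\ne\alpha}\ell_{\alpha'}$. It is concave and 2-Lipschitz for $|\cdot|_*$.

**Theorem 2** (Emergent Energy). Let $\delta=\theta(1-\kappa)/4$. For $\sigma\in\{\pm1\}^N$, let $A=A(\sigma)=\{\alpha:\ell_\alpha(\sigma)\ge U(\sigma)-\delta\}$. Then $|A|\le C$, and for $\|x-\sigma\|\le\delta/4$,

$$V(x)=V_A(x)+O(n^{-10}),\qquad V_A:=\Big(\sum_{\alpha\in A}\ell_\alpha^n\Big)^{1/n}.$$

All scores in this sum are at least $\theta/2$. In particular, $V(\sigma)=U(\sigma)+O(1/n)$.

The proof uses two lemmas. All lemmas are proved in Section S3. Define the innovations $\eta^o=g^o$ and $\eta^v=g^v-q_vg^{\bar v}$, and put $b_v(x)=a_v\langle\eta^v,x\rangle$. Then

$$\ell_o=b_o,\qquad \ell_v=\kappa_v\ell_{\bar v}+b_v.\tag{S2}$$

**Lemma 3** (Typical Data). Let $\zeta=n^{-10}M^{-1/n}$. With probability at least $1-1/N$, the following hold.

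(i) The site average of any product of two or four patterns is within $\zeta$ of its mean. In particular, $|\langle g^u,g^v\rangle-q_{uv}|\le\zeta$.

(ii) For all $\|x\|\le2$ and all $j$, the $j$th largest of the numbers $|b_v(x)|$ is at most $3/\sqrt j+2\zeta$.

**Lemma 4** (Sparse Representation). Let $\|x\|\le2$, and let $S$ consist of the $k=\lceil n^{20}\rceil$ nodes with largest $|b_v(x)|$. Then

$$[x]=\Big(\sum_{v\in S}|\ell_v(x)|^n\Big)^{1/n}+O(n^{-10}),\qquad [x]=|x|_*+o(1).$$

Consequently $[z]\le2\|z\|$ for all $z$.

This is a quantitative tree analogue of the profile decomposition for critical Sobolev embeddings [14].

*Proof of Theorem 2.* Each score changes by at most $\delta/4$ between $\sigma$ and $x$. So $\ell_\alpha(x)\ge U(x)-3\delta/2\ge\theta/2$ for $\alpha\in A$, and $\ell_\alpha(x)\le U(x)-\delta/2$ for $\alpha\notin A$. In particular, $A$ contains at most one sign of each node, and $V_A(x)\ge U(x)$.

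If $\pm v\in A$, then (S2) gives
$$|b_v(x)|\ge(1-\kappa)U(x)-3\delta/2\ge2\delta.$$
By Lemma 3(ii), $v$ has rank at most $9/\delta^2$. Hence $|A|\le C$ and $v\in S$.

By Lemma 4, $V(x)=(\theta^n+\sum_{v\in S}|\ell_v(x)|^n)^{1/n}+O(n^{-10})$. This sum contains every term of $V_A^n$. As $U(x)\le2$, the other terms total at most $(k+1)(1-\delta/4)^nU(x)^n$, an exponentially small fraction of $V_A^n$. ∎

### Local Fields

For $f$ on the cube, let $\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. Define the fields $H_i=N\partial_iV$ and couplings $J_{ij}=N\partial_i\partial_jV$. Gradients and Hessians on $\mathbb R^N$ are taken with respect to $\langle\cdot,\cdot\rangle$.

**Lemma 5** (Fields and Couplings). At every state $\sigma$, with $A=A(\sigma)$, both $H$ and $\nabla V$ are within $Cn^{-2}$ of $\nabla V_A$ in the norm $\|\cdot\|$. Both $J$ and $\nabla^2V$ are within $Cn^{-2}$ of $\nabla^2V_A$ in operator norm.

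Let $P_\alpha=(\ell_\alpha/V_A)^n$, a probability vector on $A$. Differentiation gives

$$\nabla V_A=\sum_{\alpha\in A}P_\alpha^{1-1/n}w_\alpha,\qquad \langle z,\nabla^2V_A\,z\rangle=(n-1)V_A\operatorname{Var}_{\alpha\sim P}\frac{\langle w_\alpha,z\rangle}{\ell_\alpha}.\tag{S3}$$

This Hessian has rank at most $C$ and norm at most $Cn$. The Frobenius norm of $J$ is therefore at most $Cn+Cn^{-2}\sqrt N$, and

$$\|H\|\le C,\qquad\|J\|_{\rm op}\le Cn,\qquad\sum_{i,j}J_{ij}^2\le N.\tag{S4}$$

Put $\Gamma_0=\sqrt{\log n}/n$. A lead of at least $\Gamma_0/2$ forces $P_\alpha=1-o(1)$, so

$$\Gamma_\alpha(\sigma)\ge\Gamma_0/2\quad\Longrightarrow\quad\|H(\sigma)-w_\alpha\|=o(1).\tag{S5}$$

## S2. Metastable States

An updated neuron has mean $m_i=\tanh(\beta H_i)$ and variance $s_i=1-m_i^2$. For $\beta=\infty$ we read $m_i=\operatorname{sign}H_i$. For finite $\beta$ the Dirichlet form is

$$\mathcal D(f)=\sum_i\pi\big(s_i(\partial_if)^2\big)=\sum_{\text{edges }\{\sigma,\sigma'\}}\frac{\pi(\sigma)\pi(\sigma')}{\pi(\sigma)+\pi(\sigma')}\big(f(\sigma)-f(\sigma')\big)^2.\tag{S6}$$

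Its eigenvalues in $L^2(\pi)$ are $0=\lambda_1\le\lambda_2\le\cdots$.

**Definition 6** (Stable Labels and Wells). Fix $\beta\in(0,\infty]$, $0<\gamma\le\theta$ and $0<\varepsilon\le\gamma/20$. Put
$$\gamma_v=a_v\tanh(\beta a_v)-\max\Big\{\theta,\ \tanh(\beta a_v)\max_{u\ne v}q_{uv}a_u\Big\}.$$
The set $\mathcal S$ of *stable labels* consists of $\varnothing$ and all $\pm v$ with $\gamma_v\ge\gamma$. Let $x_{\pm v}=\pm\tanh(\beta a_v)g^v$ and $x_\varnothing=0$. The *well* of $\alpha\in\mathcal S$ is
$$W_\alpha=\{\sigma:|\sigma-x_\alpha|_*\le\varepsilon\}.$$

Condition (5) says $\gamma_v>0$. By Lemma 3(i),

$$\Gamma_{\pm v}(x_{\pm v})=\gamma_v+o(1),\qquad\Gamma_\varnothing(x_\varnothing)=\theta.\tag{S7}$$

So for $\alpha\in\mathcal S$ we have $\Gamma_\alpha(\sigma)\ge\gamma/2$ whenever $|\sigma-x_\alpha|_*\le4\varepsilon$. In particular, the wells are disjoint.

Let $\nu_\alpha$ be the product measure with mean $x_\alpha$. For finite $\beta$, it is proportional to $e^{\beta N\ell_\alpha}$.

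### A. Counting the States

**Theorem 7** (Classification of Metastable States). Let $\beta<\infty$, and suppose $|\gamma_v|\ge\gamma$ for every $v$. Then
$$\lambda_{|\mathcal S|}\le e^{-cN},\qquad\lambda_{|\mathcal S|+1}\ge1-o(1).$$
From every initial state, the probability of visiting no well by time $t$ is at most $e^{CN-t}$.

We adapt the localization method of semiclassical Morse theory [16] to the cube. One lemma shows that regions with a drift or an unstable direction cannot trap the dynamics. Another shows that a well contains only one slow mode.

**Lemma 8** (Escape). Let $\beta<\infty$ and $y\in[-1,1]^N$. Suppose that one of the following holds throughout the support of $f$:

(a) $\langle y,\sigma-m(\sigma)\rangle\ge\varepsilon/4$;

(b) $\langle z,Jz\rangle\ge\sqrt n$, where $z=s(\sigma)\circ y$.

Then $\mathcal D(f)\ge2\pi(f^2)$.

**Lemma 9** (Relaxation in a Well). Let $\beta<\infty$. If $f$ is supported in one well and $\pi(f)=0$, then $\mathcal D(f)\ge(1-o(1))\pi(f^2)$.

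*Proof of Theorem 7.*

*Step 1: small eigenvalues.* The sets $\Omega_\alpha=\{\Gamma_\alpha>\gamma/4\}$, for $\alpha\in\mathcal S$, are disjoint, and no spin flip joins two of them. By Theorem 2, on $\Omega_\alpha$ the measure $\pi$ is proportional to $\nu_\alpha$ up to factors $e^{o(N)}$. Hoeffding's inequality, a union bound over labels and (S7) give $\nu_\alpha(\Gamma_\alpha\le\gamma/2)\le e^{-cN}$. The inner boundary of $\Omega_\alpha$ lies in this event. Hence
$$\mathcal D(1_{\Omega_\alpha})\le Ne^{o(N)-cN}\pi(\Omega_\alpha).$$
The min–max principle gives the first bound.

*Step 2: localization.* Choose a Lipschitz $\varphi\ge0$ that equals 1 on $[-\frac14,\frac14]$, vanishes outside $[-\frac34,\frac34]$, and satisfies $\sum_{j\in\mathbb Z}\varphi(t-j)^2=1$. For $\mathbf j\in\mathbb Z^T$, put
$$\chi_{\mathbf j}(\sigma)=\prod_{v\in T}\varphi\big(n^2b_v(\sigma)-j_v\big).$$
Then $\sum_{\mathbf j}\chi_{\mathbf j}^2=1$. Call the nonempty supports *cells*. By (S2), each cell has $|\cdot|_*$-diameter at most $Cn^{-2}$.

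The vector $\chi(\sigma)=(\chi_{\mathbf j}(\sigma))_{\mathbf j}$ is a tensor product of unit vectors, one for each node. A factor is constant while $|b_v|\le n^{-2}/4$. By Lemma 3(ii), a spin flip therefore changes at most $Cn^4$ factors, each by at most $Cn^2/N$. So it moves $\chi$ by at most $Cn^6/N$ in $\ell^2$. This remains true if a group of the $\chi_{\mathbf j}$ is merged into the square root of their sum of squares.

With primes denoting values at a neighboring state,
$$\sum_{\mathbf j}(\chi_{\mathbf j}f-\chi_{\mathbf j}'f')^2=(f-f')^2+ff'\sum_{\mathbf j}(\chi_{\mathbf j}-\chi_{\mathbf j}')^2.$$
Inserting this in (S6) gives, with or without merging,

$$\mathcal D(f)\ge\sum_{\mathbf j}\mathcal D(\chi_{\mathbf j}f)-\frac{Cn^{12}}N\pi(f^2).\tag{S8}$$

*Step 3: three kinds of cells.* Choose a state $\sigma^0$ in each cell. Let $\alpha$ and $\alpha'$ have the highest and second highest scores at $\sigma^0$.

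*Case 1: $\Gamma_\alpha(\sigma^0)\le\Gamma_0$.* Throughout the cell, both scores are within $2\Gamma_0$ of $U$. Hence
$$P_\alpha,P_{\alpha'}\ge c(1-2\Gamma_0/\theta)^n\ge n^{-1/8}.$$
Take $y=(w_\alpha-w_{\alpha'})/2$. Any node among these two labels has weight at least $\theta/2$. If both are nodes, they are different nodes, whose patterns have overlap at most $q+\zeta$ in absolute value. So $\|y\|^2\ge c_1$ for a constant $c_1>0$.

By (S4), $|H_i|\le C$ on all but a fraction $c_1/2$ of the sites, and there $s_i\ge c$. Thus $z=s\circ y$ satisfies $\langle y,z\rangle\ge c$, and
$$\frac{\langle w_\alpha,z\rangle}{\ell_\alpha}-\frac{\langle w_{\alpha'},z\rangle}{\ell_{\alpha'}}=\frac{2\langle y,z\rangle}U+o(1)\ge c.$$
The variance in (S3) is at least $P_\alpha P_{\alpha'}$ times the square of this difference. By Lemma 5, $\langle z,Jz\rangle\ge cn^{3/4}$. Lemma 8(b) applies on the cell.

*Case 2: $\Gamma_\alpha(\sigma^0)>\Gamma_0$ and $|\sigma^0-x_\alpha|_*>\varepsilon/2$.* Some label vector $y$ has $\langle y,\sigma^0-x_\alpha\rangle>\varepsilon/2$. By (S5), $\|m-x_\alpha\|=o(1)$ throughout the cell. Lemma 8(a) applies.

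*Case 3: $\Gamma_\alpha(\sigma^0)>\Gamma_0$ and $|\sigma^0-x_\alpha|_*\le\varepsilon/2$.* Then $\Gamma_\alpha(x_\alpha)\ge-\varepsilon$. By (S7) and the hypothesis on the $\gamma_v$, we have $\alpha\in\mathcal S$. The cell lies in $W_\alpha$. Merge all such cells with the same $\alpha$ into one function $\chi_\alpha$.

*Step 4: conclusion.* Suppose $f$ is orthogonal to the $|\mathcal S|$ functions $\chi_\alpha$. Lemma 9 applies to each $\chi_\alpha f$, and Lemma 8 applies to every other piece. By (S8), $\mathcal D(f)\ge(1-o(1))\pi(f^2)$. This gives the second eigenvalue bound.

If instead $f$ vanishes on all wells, only Cases 1 and 2 contribute, so $\mathcal D(f)\ge\pi(f^2)$. The semigroup killed on the wells therefore has norm at most $e^{-t}$ in $L^2(\pi)$. The survival probability from $\sigma$ is at most $\pi(\sigma)^{-1/2}e^{-t}\le e^{CN-t}$. ∎

### B. Basins of Attraction

**Theorem 10** (Retrieval). Let $\alpha\in\mathcal S$, with $\alpha\ne\varnothing$ if $\beta=\infty$. Suppose $\Gamma_\alpha(\sigma_0)\ge\varepsilon$. With probability at least $1-e^{-cN}$, the label $\alpha$ keeps a positive lead up to time $e^{cN}$, and
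$$\sigma_t\in W_\alpha\qquad\text{for }\ \log(4/\varepsilon)\le t\le e^{cN}.$$
If $\beta=\infty$, the upper limit on $t$ can be dropped.

At $\beta=\infty$, states of $W_{+v}$ differ from $g^v$ in at most $\varepsilon N/(2\theta)$ bits.

We compare $\sigma_t$ with the *ideal dynamics* $\sigma'_t$, which starts at $\sigma_0$ and resamples each spin from $\nu_\alpha$ at rate one. Its mean is $x(t)=x_\alpha+e^{-t}(\sigma_0-x_\alpha)$.

**Lemma 11** (Coupling). Under the hypotheses of Theorem 10, fix $t_0>0$ and $0<r\le\varepsilon/12$. There is a coupling such that, with probability at least $1-e^{-cN}$, for all $t\le t_0$ the two states differ in at most $rN$ sites, $|\sigma_t-x(t)|_*\le3r$, and $\Gamma_\alpha(\sigma_t)\ge\varepsilon/2$.

*Proof of Theorem 10.* Let $t_1=\log(4/\varepsilon)$, so that $|x(t)-x_\alpha|_*\le\varepsilon/2$ for $t\ge t_1$. Lemma 11, with $t_0=2t_1$ and $r=\varepsilon/12$, puts $\sigma_t$ in $W_\alpha$ during $[t_1,2t_1]$. States of $W_\alpha$ have lead at least $\varepsilon$. We may therefore restart at times $t_1,2t_1,\dots$ and take a union bound, decreasing $c$.

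Now let $\beta=\infty$ and $\alpha=\pm v$. Apply what we have proved with $\theta\varepsilon/2$ in place of $\varepsilon$. After a bounded time, $V\ge a_v-\theta\varepsilon/2-o(1)$. At a state just outside $W_\alpha$, the label $\alpha$ still leads, and $1-\langle x_\alpha,\sigma\rangle\ge|\sigma-x_\alpha|_*>\varepsilon$. Since $a_v\ge\theta$, such a state has $V\le a_v-\theta\varepsilon+o(1)$. As $V$ never decreases, it is never reached. ∎

### C. Transitions Follow the Edges

**Theorem 12** (Walk on the Latent Tree). Let $\beta<\infty$. Suppose that all $q_v$ equal $q=1-2p$, that all $a_v\ge1-1/n$, and that
$$\beta\theta<(1-p)\log\cosh\beta .$$
Then every label is stable, for small enough $\gamma$. Start anywhere in $W_{+v}$, and let $\tau$ be the first time another well is entered. With probability at least $1-e^{-cN}$, that well is $W_{+u}$ for a neighbor $u$ of $v$ in $T$, and
$$\big|N^{-1}\log\tau-p\log\cosh\beta\big|\le\varepsilon.$$

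By the strong Markov property, exponentially many successive transitions follow edges.

*Proof.* Put $\Lambda=\log\cosh\beta$. Since $\Lambda<\beta\tanh\beta$, we have $\theta<\tanh\beta$, and stability follows.

Write $\nu=\nu_{+v}$ and $w=w_{+v}$. Fix a small $r>0$. In this proof $C$ and $c_2$ do not depend on $r$. Let
$$\Omega=\{\Gamma_{+v}\ge-r\},\qquad\Omega'=\{\Gamma_{+v}\ge-2r\}.$$
The set $\Omega'$ contains $\Omega$ and its neighbors, and it meets no other well. By Theorem 2,

$$\pi=\text{const}\cdot\nu\,e^{O(rN)}\quad\text{on }\Omega'.\tag{S9}$$

Call $\alpha\ne+v$ a *rival* at $\sigma$ if $\ell_\alpha(\sigma)\ge\ell_v(\sigma)-r$. Let $B_1$ be the set of states in $\Omega'$ with a rival. Let $B_2$ be $B_1$ without the states whose only rival is $+u$ for a neighbor $u$.

*Step 1: the cost of a rival.* We claim that for some $c_2>0$,

$$\nu(B_1)\le e^{-N(p\Lambda-Cr)},\qquad\nu(B_2)\le e^{-N(p\Lambda+c_2-Cr)},\qquad\nu(\Omega^c)\ge e^{-N(p\Lambda+Cr)}.\tag{S10}$$

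For any vector $y$, the exponential Markov inequality gives
$$\nu\big(\langle y-w,\sigma\rangle\ge-\lambda\big)\le e^{\beta\lambda N}\prod_i\frac{\cosh\beta y_i}{\cosh\beta w_i}.$$
We use it with three choices of $y$. The resulting exponential rates are given up to $O(r)$.

* For a signed node $\alpha$, take $y=(w+w_\alpha)/2$. The rate is $\Lambda$ times the fraction of sites where the two signed patterns differ. This fraction is $p$ for a positively signed neighbor, and at least $2p(1-p)>p$ otherwise.
* For the blank label, take $y=0$. The rate is $\Lambda-\beta\theta>p\Lambda$.
* For two neighbors $u,u'$ that are both rivals, take $y=(2w+w_{+u}+w_{+u'})/4$. By Lemma 3(i), both differ from $g^v$ on a fraction $p^2$ of the sites, and exactly one does on a fraction $2p(1-p)$. The rate is $p^2\Lambda+2p(1-p)(\Lambda-\log\cosh\frac\beta2)$. This exceeds $p\Lambda$, because $\log\cosh\frac\beta2<\Lambda/2$.

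A union bound over the $e^{o(N)}$ pairs of labels proves the two upper bounds.

For the lower bound, fix a neighbor $u$, and let $I$ be the set of sites where $g^u\ne g^v$. If $\sum_{i\in I}g_i^v\sigma_i=-rN+O(1)$, then $\sigma\notin\Omega$. At least $2^{|I|}e^{-CrN}$ assignments on $I$ have this property. Each has probability at least $e^{-CrN}(2\cosh\beta)^{-|I|}$. Since $|I|=pN+o(N)$, (S10) follows.

*Step 2: leaving $\Omega$.* Let $\tau_0$ be the exit time of $\Omega$, and let $f$ be supported in $\Omega$. The Poincaré inequality for product measures and Cauchy–Schwarz give
$$\mathcal D_\nu(f)\ge\operatorname{Var}_\nu f\ge\nu(\Omega^c)\,\nu(f^2).$$
By (S6), (S9) and (S10), $\mathcal D(f)\ge e^{-N(p\Lambda+Cr)}\pi(f^2)$. The killed-semigroup bound used for Theorem 7 now shows that, after increasing $C$, we have $\tau_0\le t_+:=e^{N(p\Lambda+Cr)}$ with probability at least $1-e^{-cN}$.

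*Step 3: avoiding rare sets.* Apply Lemma 11 with $t_0=\log(1/r)$ and with $r^2$ in place of $r$. On its good event, no rival appears up to time $t_0$.

The law of $\sigma'_{t_0}$ is at most $(1+Cr)^N\nu$. A Hamming ball of radius $r^2N$ has at most $e^{CrN}$ points, and $\nu$ varies on it by a factor at most $e^{CrN}$. So the law of $\sigma_{t_0}$, restricted to the good event, is at most $e^{CrN}\nu1_\Omega$.

The stationary chain visits a set $B$ by time $t$ with probability at most $(1+Nt)\pi(B)$. Using (S9) twice, we obtain for $B\subseteq B_1$
$$\mathbb P(\text{visit }B\text{ by time }t)\le e^{-cN}+(1+Nt)e^{CrN}\nu(B).$$

*Step 4: conclusion.* Choose $r$ small compared with $\varepsilon$ and $c_2$. With probability at least $1-e^{-cN}$, the chain avoids $B_1$ until time $e^{N(p\Lambda-\varepsilon)}$ and avoids $B_2$ until time $t_+\ge\tau_0$.

Hence $\tau_0\ge e^{N(p\Lambda-\varepsilon)}$, and at time $\tau_0$ the only rival is a neighbor $+u$. Since the state is outside $\Omega$, this label leads by more than $r$. Apply Theorem 10 with $r$ in place of $\varepsilon$. The chain enters $W_{+u}$ within time $\log(4/r)$, and visits no other well first. ∎

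### D. Regular Trees

Let every internal node have $K\ge\kappa^{-n}$ children, and let all $q_v=q$. With $\rho=qK^{1/n}$, a node $j$ levels above the leaves has weight $\rho^j/\max(1,\rho^h)$. The extra child of the root in [2] only multiplies the root's relative weight by $(1+1/K)^{1/n}$.

*Phase diagram.* If $\rho>1/q$, every node but the root violates the second inequality in (5) against its parent. If $q<\rho<1/q$, put $\bar q=q\max(\rho,1/\rho)<1$. Then $q_{uv}a_u\le\bar qa_v$ for $u\ne v$, so (5) reduces to $a_v>a_*$. This gives the table in the main text.

*Unseen examples.* Let $\rho=1$ and $\sigma_0=g^v\circ e$, where $e$ is fresh noise with fixed mean $q'>\theta$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N/n)}$ the lead of $+v$ is $\min\{q'-\theta,\,q'(1-q)\}+o(1)$. Theorem 10 then retrieves $v$.

*Small weights give small basins.* Fix $\bar q<1$ and $0<r<(1-\bar q)/2$. Suppose $a_v\le r$, and choose $u$ with $a_u=1$. Overwrite each bit of $g^v$ by that of $g^u$, independently with probability $\lambda=2r/(1-\bar q)$.

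Zero-temperature dynamics does not depend on $\theta$, so take $\theta=r$. With high probability, up to $o(1)$, the score of $+u$ is at least $\lambda$ and every other score is at most $r+\lambda\bar q=\lambda-r$. By Theorem 10, descent from this state ends near $g^u$, although it starts within $O(r)N$ bits of $g^v$.

Finally, we show that noise is needed for the classification.

**Proposition 13** (Spurious Minima). If $Kq^n=1$ and $q^h\le(1-q)/4$, then $E$ has more than $M^3/7$ local minima whose overlap with every $\pm g^v$ is below $3/4$.

*Proof.* Take $\theta=1/4$. Choose leaves $1,2,3$ below different children of the root. There are $\binom K3(M/K)^3>M^3/7$ choices. Their bitwise majority is
$$\sigma^*=\tfrac12(g^1+g^2+g^3-g^1\circ g^2\circ g^3).$$
By Lemma 3(i), its scores $\ell_1,\ell_2,\ell_3$ equal $\lambda+O(\zeta)$, where $\lambda=(1+q^{2h})/2$.

Any other node $u$ is at distance at least $h$ from two of these leaves, and $0\le\mathbb E[g^1_ig^2_ig^3_ig^u_i]\le q^{2h}$. So $|\ell_u|\le(q+2q^h)/2+O(\zeta)\le(1+q)/4+O(\zeta)$. The three leaves thus lead all other labels by a constant.

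On the Hamming ball of radius $\lfloor N/n^2\rfloor$ about $\sigma^*$, Theorem 2 and Taylor expansion at $(\lambda,\lambda,\lambda)$ give
$$V=3^{1/n-1}(\ell_1+\ell_2+\ell_3)+O(n^{-3}).$$
Each flip away from $\sigma^*$ lowers $\ell_1+\ell_2+\ell_3$ by at least $2/N$. So the maximum of $V$ on the ball is not on its boundary, and it is a local minimum of $E$. Its three highest scores identify the triple and are below $3/4$. ∎

## S3. Additional Proofs

### A. Proof of Lemma 3

Let $X=N\zeta^2\ge n^5\log M$. By Hoeffding's inequality, (i) fails with probability at most $2|T|^4e^{-X/2}$.

For (ii), fix $j$ nodes and $j$ signs, and let $y=j^{-1/2}\sum\pm\eta^v$. Reveal the tree from the root down. Conditionally on the past, $\eta_i^v$ is centered and lies in an interval of length 2. Hence $\mathbb Ee^{ty_i}\le e^{t^2/2}$, which implies $\mathbb Ee^{y_i^2/4}\le\sqrt2$. The sites are independent, so
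$$\mathbb P\big(\|y\|^2>2+j\zeta^2\big)\le e^{-jX/4}.$$
There are at most $(2|T|)^j$ choices of nodes and signs. If none of these events occurs, choose the $j$ largest coefficients and their signs. The smallest of them is at most
$$j^{-1/2}\|y\|\|x\|\le2\sqrt{2/j+\zeta^2}\le3/\sqrt j+2\zeta.$$
The total failure probability is at most $e^{-X/10}$. This is at most $1/N$, because $N=Xn^{20}M^{2/n}$. ∎

### B. Proof of Lemma 4

Write $u\succeq v$ if $u$ is $v$ or an ancestor of $v$. Let $\kappa_{uv}$ be the product of the $\kappa$'s along the edges from $u$ down to $v$. For $b\in\mathbb R^T$, define
$$(\mathcal Pb)_v=\sum_{u\succeq v}\kappa_{uv}b_u.$$
By (S2), $\ell=\mathcal Pb$. Also $\sum_{\mu\in L:\,u\succeq\mu}\kappa_{u\mu}^n=1$ for every $u$. We claim two bounds that do not depend on the depth:

$$\|\mathcal Pb\|_{\ell^\infty(T)}\le\frac{\|b\|_\infty}{1-\kappa},\qquad\|\mathcal Pb\|_{\ell^n(L)}\le\frac{2\|b\|_{n/2}}{1-\kappa}.\tag{S11}$$

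The first is a geometric series. For the second we use Hedberg's splitting argument [15]. Normalize $\|b\|_{n/2}=1$, and define $G_\mu\ge0$ by
$$G_\mu^n=\sum_{u\succeq\mu}\kappa_{u\mu}^n|b_u|^{n/2}.$$
Then $\sum_\mu G_\mu^n=1$. Since $|b_u|\le1$ and $\kappa_{u\mu}|b_u|^{1/2}\le G_\mu$,
$$\kappa_{u\mu}|b_u|\le\min\big(\kappa_{u\mu},\ G_\mu^2/\kappa_{u\mu}\big).$$
Along the ancestors of $\mu$, the numbers $\kappa_{u\mu}$ decrease with ratio at most $\kappa$. Splitting the sum at $\kappa_{u\mu}=G_\mu$ gives $|(\mathcal Pb)_\mu|\le2G_\mu/(1-\kappa)$. This proves (S11).

Now take $b=b(x)$, and let $b^S$ be its restriction to $S$. By Lemma 3(ii), $b=b^S+b'+b''$ with $\|b''\|_\infty\le2\zeta$ and
$$\|b'\|_{n/2}\le3\Big(\sum_{j>k}j^{-n/4}\Big)^{2/n}\le3k^{2/n-1/2}\le Cn^{-10}.$$
Let $\tilde\ell=\mathcal Pb^S$. By (S11) and $M^{1/n}\zeta=n^{-10}$, the difference $\ell-\tilde\ell$ is $O(n^{-10})$ in both $\ell^\infty(T)$ and $\ell^n(L)$.

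If $v$ is the lowest node of $S$ with $v\succeq u$, then $\tilde\ell_u=\kappa_{vu}\tilde\ell_v$. If there is no such node, $\tilde\ell_u=0$. Grouping the leaves by this node gives
$$\sum_{\mu\in L}|\tilde\ell_\mu|^n=\sum_{v\in S}r_v|\tilde\ell_v|^n,\qquad1-k\kappa^n\le r_v\le1.$$
Indeed, at most $k$ children of $v$ have a member of $S$ in their subtree, and each carries mass at most $\kappa^n$. Since $k^{1/n}=1+o(1)$, the first formula follows.

The same description of $\tilde\ell$ shows that $|x|_*=\max_{v\in S}|\ell_v|+O(n^{-10})$. This gives the second formula. ∎

### C. Proof of Lemma 5

By Hölder's inequality and the chain rule, the $j$th derivative of the $\ell^n$ norm at $y\ne0$, for $j\le4$, is a multilinear form on $\ell^n$ of norm at most $Cn^{j-1}\|y\|_n^{1-j}$. Since $V\ge\theta$, the function $F=V$ satisfies

$$|D^jF(z_1,\dots,z_j)|\le Cn^{j-1}\prod_{l=1}^j\big([z_l]+|z_l|_*\big),\qquad1\le j\le4.\tag{S12}$$

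*Smooth derivatives.* For $\|z\|=1$, let $G(t)=(V-V_A)(\sigma+tz)$. For $|t|\le\delta/4$ we have $|G|\le Cn^{-10}$ and $|G'''|\le Cn^2$. Central differences with step $n^{-4}$ give $|G'(0)|+|G''(0)|\le Cn^{-2}$. This proves the claims for $\nabla V$ and $\nabla^2V$.

*Discrete derivatives.* We show that any $F$ satisfying (S12) on $[-1,1]^N$ obeys, at every state,

$$\|(N\partial_iF)_i-\nabla F\|+\|(N\partial_i\partial_jF)_{ij}-\nabla^2F\|_{\rm op}\le Cn^{-20}.\tag{S13}$$

A coordinate vector $\hat e_i$ has $[\hat e_i]+|\hat e_i|_*\le\omega:=2M^{1/n}/N$. By (S1), $N\omega^2\le4n^{-25}$.

The number $N\partial_iF$ is the average of $(\nabla F)_i$ over an edge of the cube. So it differs from $(\nabla F)_i(\sigma)$ by at most $CnN\omega^2$.

For $i\ne j$, $N\partial_i\partial_jF$ is the average of $ND^2F(\hat e_i,\hat e_j)$ over a square face. Taylor expansion at $\sigma$ gives
$$N\partial_i\partial_jF=(\nabla^2F)_{ij}-R_{ij}-R_{ji}+O(n^3N\omega^4),\qquad R_{ij}=N\sigma_iD^3F(\hat e_i,\hat e_i,\hat e_j).$$
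By (S12) and Lemma 4,
$$|(Rz)_i|=N|D^3F(\hat e_i,\hat e_i,z)|\le Cn^2N\omega^2\|z\|.$$
So $\|R\|_{\rm op}\le Cn^2N\omega^2$. The remainder matrix has norm at most $Cn^3(N\omega^2)^2$. The diagonal entries of $\nabla^2F$ and $R$ are $O(n^2N\omega^2)$. This proves (S13). ∎

### D. Proof of Lemma 8

Let $\bar F_i=\frac12(F|_{\sigma_i=1}+F|_{\sigma_i=-1})$. Conditioning on all spins but the $i$th gives
$$\pi\big((\sigma_i-m_i)F\big)=\pi(s_i\partial_iF),\qquad\pi(s_i\bar F_i^2)\le\pi(F^2),$$
where the inequality is Cauchy–Schwarz on two points. Put $Y=\sum_iy_i(\sigma_i-m_i)$, and normalize $\pi(f^2)=1$.

In case (a),
$$\frac{\varepsilon N}4\le\pi(Yf^2)=2\sum_i\pi(y_is_i\bar f_i\,\partial_if)\le2\sqrt{N\mathcal D(f)},$$
so $\mathcal D(f)\ge2$.

In case (b), Taylor's theorem gives $\partial_im_j=\beta s_jJ_{ij}+O(J_{ij}^2)$. Hence
$$\partial_iY=y_i-\beta(Jz)_i+O\Big(\sum_jJ_{ij}^2\Big).$$
By (S4), on the support of $f$,
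$$Q:=\sum_iy_is_i\partial_iY\le(C-\beta\sqrt n)N\le-5N,\qquad\sum_i(\partial_iY)^2\le Cn^4N\le N^2.$$
We use the two-point identity
$$\partial_i(Yf^2)=(\partial_iY)(f^2-2\sigma_if\,\partial_if)+2\,\overline{(Yf)}_i\,\partial_if.$$
Together with Cauchy–Schwarz, it gives
$$\begin{aligned}\pi(Y^2f^2)&=\sum_i\pi\big(y_is_i\partial_i(Yf^2)\big)\\&\le\pi(Qf^2)+2N\sqrt{\mathcal D(f)}+2\sqrt{N\pi(Y^2f^2)\mathcal D(f)}\\&\le-5N+\big(N+N\mathcal D(f)\big)+\big(\pi(Y^2f^2)+N\mathcal D(f)\big).\end{aligned}$$
Cancelling $\pi(Y^2f^2)$ leaves $\mathcal D(f)\ge2$. ∎

### E. Proof of Lemma 9

We use [17, Theorem 2(1)], in our normalization of time. There are absolute constants $A_0,B_0>0$ with the following property. If $\hat\pi\propto e^\Psi$ on $\{\pm1\}^N$ and
$$\lambda:=\max_\sigma\|(\partial_i\partial_j\Psi)_{ij}\|_{\rm op}\le A_0,$$
then $\operatorname{Var}_{\hat\pi}f\le(1+B_0\lambda)\,\mathcal D_{\hat\pi}(f)$ for all $f$.

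Let the well be $W_\alpha$. Take a smooth $\psi$ equal to 1 on $[0,2\varepsilon]$ and to 0 on $[3\varepsilon,\infty)$. Define
$$\hat V(x)=\ell_\alpha(x)+\psi\big([x-x_\alpha]\big)\big(V(x)-\ell_\alpha(x)\big).$$
The cutoff satisfies (S12), and hence so does $\hat V$ on $[-1,1]^N$.

At a state with $[\sigma-x_\alpha]>3\varepsilon$, the Hessian of $\hat V$ vanishes. At any other state, Lemma 4 gives $|\sigma-x_\alpha|_*\le4\varepsilon$, so $\Gamma_\alpha\ge\gamma/2$ and $1-P_\alpha\le Ce^{-cn}$. By Theorem 2, Lemma 5 and (S3), the function $V-\ell_\alpha$ and its first two derivatives are $O(n^{-2})$ there. So $\|\nabla^2\hat V\|_{\rm op}=O(1/n)$ at every state. By (S13), the cited theorem applies to $\Psi=\beta N\hat V$ with $\lambda=o(1)$.

By Lemma 4 again, $\hat V=V$ on $W_\alpha$ and its neighbors, so $\hat\pi$ is proportional to $\pi$ there. Thus $\hat\pi(f)=0$, and $f$ has the same Rayleigh quotient for both measures. ∎

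### F. Proof of Lemma 11

The spins of $\sigma_t'$ are independent with mean $x(t)$. Apply Hoeffding's inequality to every score on a time grid of spacing $r/20$. Except with probability $e^{-cN}$, at most $rN/10$ updates occur in each grid interval. It follows that, with probability at least $1-e^{-cN}$,
$$|\sigma'_t-x(t)|_*\le r\qquad\text{for all }t\le t_0.$$
By concavity and (S7), $\Gamma_\alpha(x(t))\ge\varepsilon$ for all $t$.

Run both dynamics with the same clocks and the same uniform variables. Stop when the displayed bound fails or when they differ in more than $rN$ sites. Before this time, $|\sigma_t-x(t)|_*\le3r$, so $\Gamma_\alpha(\sigma_t)\ge\varepsilon/2$.

By (S5), $\|m(\sigma_t)-x_\alpha\|=o(1)$. For $\beta=\infty$ this uses $|w_{\alpha,i}|\ge\theta$. New disagreements therefore appear at total rate
$$\tfrac12\sum_i|m_i(\sigma_t)-x_{\alpha,i}|=o(N)$$
or less. Their number up to time $t_0$ is dominated by a Poisson variable with mean $o(N)$. This exceeds $rN$ with probability at most $e^{-cN}$. ∎
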